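\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dA}{\Delta\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Second-Order Sufficiency\\ for Nearby Non-trivial Smith Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

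\begin{document}
\maketitle

\begin{abstract}
Giesbrecht, Haraldson and Labahn compute a nearby matrix polynomial with a
non-trivial Smith form by constrained optimization. Their main theorem
concerns solutions that admit Lagrange multipliers and at which the common
factor of the adjoint is monic and of maximal degree. It says that
second-order sufficiency holds for the multiplier of minimal norm if the
perturbation is small enough. We prove this with one divisibility argument
and one estimate, for every affine perturbation structure. The proof gives
an explicit threshold for ``small enough'', which depends on the perturbed
matrix polynomial. An example shows that in general no uniform threshold
exists, even locally.

We also derive the resulting local quadratic convergence of the
Levenberg--Marquardt method directly, without the error-bound and
convergence theorems on which the original analysis relies.
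\end{abstract}

\section{Introduction}

Invertible row and column operations over $\RR[t]$ reduce any matrix
polynomial $\A\in\RR[t]^{n\times n}$ to its \emph{Smith form}
$\diag(s_1,\ldots,s_n)$, where each $s_i$ is monic or zero and divides the
next \citep{Kai80}. The form is \emph{non-trivial} if $s_{n-1}\neq1$. Since
$s_1\cdots s_{n-1}$ is the GCD of the entries of the adjoint $\Adj(\A)$,
non-triviality means that these entries have a common factor of positive
degree. Errors in the coefficients usually destroy such a factor, and so
one asks for the smallest perturbation that restores it.

\citet{GHL18b}, extending their conference paper \citep{GHL18a}, minimize
$\norm{\dA}^2$ over structured perturbations $\dA$ subject to
$\Adj(\A+\dA)=\F h$. They solve the first-order conditions by the
Levenberg--Marquardt (LM) method. The constraints can be redundant, so the
usual analysis of Newton's method need not apply. Its place is taken by
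their Theorem~4.4, the main theorem of their analysis: at a minimizer where
$h$ is monic and of maximal degree, the multiplier of minimal norm satisfies
the second-order sufficiency condition, provided $\norm{\dA}$ is
sufficiently small. That multipliers exist is a standing assumption (their
Remark~4.5). They then obtain a local error bound from \citet{Wri05}, and
quadratic convergence from \citet{YF01} and \citet{FY05}.

The original proof describes the Hessian of the Lagrangian block by block
and writes the constraint Jacobian with convolution matrices. It settles the
case $\dA=0$ by divisibility, and then passes to small $\dA$ by comparing
the kernels of two Hessians. To complete that passage one must still bound
the multiplier and turn the statement about kernels into positivity. We know
of no different proof. Later work on related nearness problems includes
\citet{DB19} on prescribed elementary divisors and \citet{LSS26} on
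prescribed multiplicities; see also \citet{NP26}.

Our proof keeps only the divisibility step. The Hessian of the Lagrangian is
the Hessian of the objective plus a term linear in the multiplier.
Divisibility makes the first term positive on the kernel of the Jacobian,
and minimality of the multiplier bounds the second by a multiple of
$\norm{\dA}$. No block of the Hessian is computed, the case $\dA=0$ is not
treated separately, and no limit is taken. Quadratic convergence then
follows from Taylor's formula, because the nearby solutions of the
first-order conditions form an affine space.

The ingredients have antecedents. The divisibility step is the one used by
\citet{GHL18b}, who relate it to \citet{ZD04}; for two polynomials it is in
\citet[Lemma~4.1]{Zen11}. Our estimate is a Lagrange multiplier version of
the classical fact that squared distance to a submanifold has a
non-degenerate minimum before the first focal point \citep[\S6]{Mil63}.
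Lemma~\ref{lem:kernel} is the standard observation that second-order
sufficiency makes a multiplier noncritical \citep{IS14}. The conclusions of
Section~\ref{sec:lm} are known, and we contribute only a short direct
argument for them.

Section~\ref{sec:prelim} states the optimization problem.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:lm}
proves quadratic convergence. Section~\ref{sec:small}, which neither proof
uses, examines the meaning of ``sufficiently small''. The original statement
does not say what the threshold may depend on. Ours depends on the perturbed
matrix polynomial, and we show that the statement is false with a threshold
that does not.

\section{Preliminaries}\label{sec:prelim}

In this section we fix notation and recall the formulation of
\citet[Section~4]{GHL18b}.

\subsection{Notation and Terminology}

We write $\RR_{\le d}[t]$ for the real polynomials of degree at most $d$,
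and $u_k$ for the coefficient of $t^k$ in $u$. Polynomials, matrix
polynomials and tuples of them carry the Euclidean inner product of their
coefficient vectors. Thus $\norm{\dA}$ is the Frobenius norm. Gradients,
transposes and singular values refer to these inner products. By
$\gcd(\F,h)$ we mean the monic GCD of $h$ and all entries of $\F$.

A \emph{perturbation structure} is an affine subspace of
$\RR_{\le d}[t]^{n\times n}$ in which $\dA$ must lie. We denote its space of
directions by $S$. Unstructured perturbations, and those preserving degrees
or zero coefficients, are special cases.

\subsection{The Optimization Problem and its Optimality Conditions}

Fix $n\ge2$, a perturbation structure, a degree $k\ge1$ for the common
factor, and any degree bounds for the entries of the cofactor matrix $\F$.

\begin{problem}[Approximate Smith Form]\label{prob}
Given $\A\in\RR_{\le d}[t]^{n\times n}$, minimize $\norm{\dA}^2$ over
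$x=(\dA,\F,h)$, with $h\in\RR_{\le k}[t]$, subject to
\[
  c(x):=\bigl(\Adj(\A+\dA)-\F h,\ h_k-1\bigr)=0 .
\]
\end{problem}

At a feasible point put $\B=\A+\dA$. The monic factor $h$ is of
\emph{maximal degree} if no common divisor of the entries of $\Adj(\B)$ has
larger degree. In that case $h$ is their GCD, so $\B$ determines $h$ and
$\F$, and $\gcd(\F,h)=1$.

Let $J=c'(x)$. On a direction $y=(\X,\V,u)$, with $\X\in S$, the product
rule gives
\begin{equation}\label{eq:J}
  Jy=\bigl(\Adj'(\B)[\X]-\V h-\F u,\ u_k\bigr).
\end{equation}
The Lagrangian is $L(x,\lambda)=\norm{\dA}^2+\langle\lambda,c(x)\rangle$. A
\emph{Lagrange multiplier} at a feasible $x$ is a solution $\lambda$ of
$\nabla_xL=0$, that is, of
\begin{equation}\label{eq:first}
  J^T\lambda=-\nabla_x\norm{\dA}^2 .
\end{equation}
The gradient on the right is the orthogonal projection of $2\dA$ onto $S$,
padded with zeros, so its norm is at most $2\norm{\dA}$.

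\begin{definition}[Second-Order Sufficiency]
A feasible point $x$ with a multiplier $\lambda$ satisfies
\emph{second-order sufficiency} if $y^T\nabla^2_{xx}L(x,\lambda)\,y>0$ for
every non-zero $y\in\ker J$.
\end{definition}

\section{Second-Order Sufficiency via a Direct Estimate}\label{sec:main}

In this section we prove the main theorem. At a feasible point $x$, let
$\sigma$ be the least non-zero singular value of $J$, and put
\[
  \alpha=\min_{\norm{y}=1}\bigl(\norm{\X}^2+\norm{Jy}^2\bigr),
  \qquad
  \beta=\max_{\norm{y}=1}\norm{c''(x)[y,y]} .
\]
The term $h_k$ in $c$ ensures that $J\ne0$, and the term $\F h$ ensures that
$\beta>0$. Once $S$ and the degree bounds are fixed, these three numbers
depend only on $(\B,\F,h)$. They are the same for all inputs $\A$ that lead
to this triple.

\begin{theorem}\label{thm:main}
Let $x=(\dA,\F,h)$ be a feasible point of Problem~\ref{prob} that admits
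Lagrange multipliers, and let $\lambda$ be the multiplier of minimal norm.
Suppose that $h$ is of maximal degree, or merely that $\gcd(\F,h)=1$. Then
$\alpha>0$, and $(x,\lambda)$ satisfies second-order sufficiency whenever
\[
  \norm{\dA}<\alpha\sigma/\beta .
\]
\end{theorem}

\begin{proof}
If $\X=0$ and $Jy=0$, then \eqref{eq:J} gives $\F u=-\V h$ and $\deg u<k$.
Thus $h$ divides $\F u$ and $hu$, and so it divides $\gcd(\F,h)\,u=u$. This
forces $u=0$ and then $\V=0$. Hence $\alpha>0$.

For $y\in\ker J$, the definitions of $\alpha$ and $\beta$ give
\begin{equation}\label{eq:estimate}
  y^T\nabla^2_{xx}L\,y
  =2\norm{\X}^2+\langle\lambda,c''(x)[y,y]\rangle
  \ge\bigl(2\alpha-\beta\norm{\lambda}\bigr)\norm{y}^2 .
\end{equation}
The minimal solution of \eqref{eq:first} is orthogonal to $\ker J^T$, so
$\sigma\norm{\lambda}\le\norm{J^T\lambda}\le2\norm{\dA}$. Therefore
$\beta\norm{\lambda}<2\alpha$ when $\norm{\dA}<\alpha\sigma/\beta$.
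\end{proof}

Taking $x$ to be a minimizer gives Theorem~4.4 of \citet{GHL18b}. We have
assumed nothing about the rank of $J$ or of $\B$, and the degree bounds on
$\F$ may be overestimates.

\begin{remark}
The only property of $\Adj$ that we used is that it is a polynomial map of
the coefficients. The theorem, and the next section, therefore hold with
$\Adj$ replaced by the array of minors of any fixed order, or by the
degree-reversed adjoint. These are the variants that \citet{GHL18b} propose
for lower McCoy rank and for unattainable solutions.
\end{remark}

\begin{remark}
Coprimality cannot be dropped. If $q=\gcd(\F,h)\ne1$, then
$y=(0,\F/q,-h/q)$ is a non-zero vector of $\ker J$. When $\dA=0$ the minimal
multiplier is zero, and $y^T\nabla^2_{xx}L\,y=0$.
\end{remark}

\section{Local Quadratic Convergence}\label{sec:lm}

In this section we recover the error bound and the convergence result of
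\citet[Theorem~4.2 and Corollary~4.6]{GHL18b}. Write $z=(x,\lambda)$ and
$g=\nabla L$. The LM method stops if $g(z)=0$. Otherwise it replaces $z$ by
$z+s$, where
\begin{equation}\label{eq:lm}
  (H^TH+\nu I)\,s=-H^Tg(z),\qquad H=g'(z),\quad \nu=\norm{g(z)} .
\end{equation}

\begin{lemma}\label{lem:kernel}
Suppose that $z^\star=(x^\star,\lambda^\star)$ satisfies second-order
sufficiency. Let $J=c'(x^\star)$ and $K=\ker g'(z^\star)$. Then
$K=\{0\}\times\ker J^T$, and $g$ vanishes on $Z=z^\star+K$.
\end{lemma}

\begin{proof}
A pair $(y,\mu)$ lies in $K$ exactly when
$\nabla^2_{xx}L\,y+J^T\mu=0$ and $Jy=0$. Multiplying the first equation by
$y^T$ gives $y^T\nabla^2_{xx}L\,y=0$, so $y=0$ and $J^T\mu=0$. Adding such a
$\mu$ to $\lambda^\star$ preserves \eqref{eq:first}.
\end{proof}

In the language of \citet{Zen21}, $z^\star$ is a semiregular zero of $g$. As
in \citet{YF01}, we follow the distance from the iterates to the solution
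set. The argument is short because $Z$ is affine, so that one fixed
projection measures this distance.

\begin{theorem}\label{thm:lm}
Under the hypothesis of Lemma~\ref{lem:kernel}, and in particular when the
conditions of Theorem~\ref{thm:main} hold, $\dist(z,Z)=O(\norm{g(z)})$ near
$z^\star$. From any point close enough to $z^\star$, the LM method reaches,
or converges quadratically to, a point $(x^\star,\lambda)$ of $Z$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $K^\perp$. Write $z=\hat z+e$ with
$\hat z\in Z$ and $e\in K^\perp$, and put $\delta=\norm{e}=\dist(z,Z)$ and
$\hat H=g'(\hat z)$. All constants below are uniform for $z$ in a small ball
about $z^\star$, of radius $\rho$.

Since $g$ vanishes on $Z$, we have $\hat H=\hat HP$. Since $g'(z^\star)$ is
injective on $K^\perp$, continuity gives $\gamma>0$ such that
$\norm{\hat Hw}\ge\gamma\norm{Pw}$ for all $w$. By Taylor's formula,
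\[
  g(z)=\hat He+O(\delta^2),\qquad H=\hat H+O(\delta).
\]
Hence $\gamma\delta/2\le\nu=O(\delta)$ for small $\rho$, which proves the
error bound.

Now let $\delta>0$ and $w=e+s$, so that $\dist(z+s,Z)=\norm{Pw}$. From
\eqref{eq:lm},
\[
  (H^TH+\nu I)\,w=H^T\bigl(He-g(z)\bigr)+\nu e=O(\delta^2).
\]
The eigenvalues of the matrix on the left are at least $\nu$, so
$w=O(\delta)$. That matrix is also $\hat H^T\hat H+O(\delta)$, so
$\hat H^T\hat Hw=O(\delta^2)$. As
$\gamma^2\norm{Pw}^2\le\langle Pw,\hat H^T\hat Hw\rangle$, we get
$Pw=O(\delta^2)$. Thus, for some constant $C$,
\[
  \norm{s}\le C\delta,\qquad \dist(z+s,Z)\le C\delta^2 .
\]

Shrink $\rho$ so that $C\rho\le1/2$, and start within $\rho/(1+2C)$ of
$z^\star$. By induction the distances $\delta_j=\dist(z_j,Z)$ at least halve
at each step, the steps have total length at most $2C\delta_0$, and the
iterates stay in the ball. They therefore reach or converge to some
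$z_\infty\in Z$, and
\[
  \norm{z_{j+1}-z_\infty}\le2C\delta_{j+1}\le2C^2\delta_j^2
  \le2C^2\norm{z_j-z_\infty}^2 .\qedhere
\]
\end{proof}

\section{How Small Must the Perturbation Be?}\label{sec:small}

In this section we ask when one threshold serves a whole family of
solutions. \citet[Remark~4.5]{GHL18b} expect $J$ to have full or constant
rank in most instances. In that case the threshold is uniform on compact
sets.

\begin{corollary}\label{cor:uniform}
Let $\mathcal C$ be a compact set of triples $(\B,\F,h)$ with
$\Adj(\B)=\F h$, $h$ monic of degree $k$, and $\gcd(\F,h)=1$. There are
$\eta,\varepsilon>0$ with the following property. For any input $\A$, a
feasible point with triple in $\mathcal C$ and multiplier $\lambda$
satisfies second-order sufficiency if either
\begin{enumerate}
\item[(i)] $\norm{\lambda}<\eta$; or
\item[(ii)] $J$ has constant rank on $\mathcal C$, $\lambda$ has minimal
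  norm, and $\norm{\dA}<\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
The functions $\alpha$ and $\beta$ are continuous and positive on
$\mathcal C$, and so is $\sigma$ if the rank of $J$ is constant. Since
\eqref{eq:estimate} holds for every $\lambda$, we may take
$\eta=\min_{\mathcal C}2\alpha/\beta$. For (ii), take
$\varepsilon=\min_{\mathcal C}\alpha\sigma/\beta$.
\end{proof}

Without the rank condition, (ii) is false.

\begin{example}[A Circle of Nearest Points]\label{ex:circle}
For $p,r\in\RR^2$ let
\[
  \B(p,r)=\begin{pmatrix}
    t&0&0&0\\ 0&t&p_1&p_2\\ 0&r_1&1&0\\ 0&r_2&0&1
  \end{pmatrix}.
\]
Take $\A=\B(a,a)$ with $a\ne0$, let $k=1$ and $\deg\F\le2$, and allow only
the four constants in $p$ and $r$ to change. The $(1,1)$ entry of
$\Adj(\B(p,r))$ is $t-p^Tr$, the $(2,2)$ entry is $t$, and the other entries
are multiples of $t$. So $(p,r)$ is feasible exactly when $p^Tr=0$. In that
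case $h=t$ is of maximal degree and $\F_{11}=\F_{22}=1$. The identity
\[
  \norm{\dA}^2+2p^Tr=\norm{p-a}^2+\norm{r-a}^2+2p^Tr
  =\norm{p+r-a}^2+\norm{a}^2
\]
shows that the global minimizers are given by $p+r=a$ and $p^Tr=0$. They
form a circle, on which $\norm{\dA}=\norm{a}$.

Multipliers exist at all these points. Give the constant coefficients of the
$(1,1)$ and $(2,2)$ constraints the weights $-2$ and $2$, and give every
other constraint the weight zero. Then
\[
  L=\norm{p+r-a}^2+\norm{a}^2+2\bigl(\F_{11}(0)-\F_{22}(0)\bigr)h(0),
\]
whose gradient in $x$ vanishes on the circle.

Now take any minimizer and any multiplier $\lambda$ there. A non-zero
tangent vector $y$ to the circle lies in $\ker J$. The function
$L(\cdot,\lambda)$ is constant on the circle and stationary at the chosen
point, so differentiating twice gives $y^T\nabla^2_{xx}L\,y=0$. Thus
second-order sufficiency fails for every multiplier, however small
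$\norm{a}$ is.

As $a\to0$, the triples $(\B,\F,h)$ tend to
$\bigl(\diag(t,t,1,1),\,\diag(1,1,t,t),\,t\bigr)$. Here $\B$ still has full
rank and $h$ is still of maximal degree. Hence no positive threshold is
valid throughout any neighbourhood of this triple.
\end{example}

\section{Conclusion and Topics for Future Research}

When multipliers exist and the monic common factor is of maximal degree,
second-order sufficiency for small perturbations follows from divisibility
and the estimate \eqref{eq:estimate}. Local quadratic convergence of the LM
method then needs only Taylor's formula. The threshold on the perturbation
is uniform on compact families where the constraint Jacobian has constant
rank, but it is not locally uniform in general.

Two questions remain. Like the original theorem, ours assumes that
multipliers exist, and it would be useful to characterize the perturbation
structures for which they always do. It would also be useful to bound
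$\alpha\sigma/\beta$ from below in terms of the spectral data of $\B$, so
that the threshold can be checked without differentiating the adjoint.

\end{document}
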